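# Sharp Disturbance Gain of Directional Forgetting for Regressors on Finitely Many Lines: Dependence on Dynamic Range and System Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional forgetting keeps an information matrix bounded without persistent excitation (PE), but its memory also stores past disturbances. This study determines how much disturbance can be stored when the regressors in $\mathbb R^n$ lie on finitely many lines, arrive in arbitrary order, and have amplitudes in $[1/r,1]$. Starting from a positive definite information matrix, the stored disturbance is bounded without further excitation. Suppose that the lines span $\mathbb R^n$ and do not split into orthogonal families. Then, as $r\to\infty$, the worst-case gain has exact order $r^{(n-1)/2}$ for each fixed forgetting factor $\mu<1$, but only $(\log r)^{(n-1)/2}$ for $\mu=1$. For such lines, $\mu<1$ and $n\ge3$, the worst-case parameter error of both least squares and concurrent learning has exact order $r^{(n+1)/2}$, whereas the noise-to-signal ratio is of order $r$. The lower bounds use exogenous regressors.

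## 1 Introduction

Concurrent learning (CL) replaces the PE condition by a rank condition on stored data [1]. To keep these data current, CL has been combined [2] with the directional forgetting (DF) of Cao and Schwartz [3]. The memory then consists of a matrix $\Omega$ and a vector $M$, and $M=\Omega\theta$ in the absence of disturbances. We call $M-\Omega\theta$ the *stored disturbance*.

Tsuruhara and Ito [4] proposed DF as a means of attenuating this quantity in discrete time. They state an ultimate bound independent of the regressor and of the system order. However, their Lemma 1 bounds a rank-one matrix below by $\mu I$, which is impossible for $n\ge2$, so the actual size of the stored disturbance remains to be determined.

Other work gives partial information. Lai and Bernstein bound the eigenvalues of $\Omega$ without PE [5], but their robustness guarantees for forgetting least squares assume PE [6]. Ogri et al. [7] prove boundedness of the stored disturbance in continuous time when the regressor stays in a fixed subspace and is PE there. Without excitation, even gradient estimators can drift [8]. On the other hand, relaxed projections onto finitely many affine subspaces stay bounded in any order [9, 10], and this theory has been quantified and extended [11, 12]. It concerns a fixed metric. In DF, the metric is $\Omega$ itself, and it changes with the regressor amplitudes.

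In this paper, we ask how much disturbance can be stored by varying the amplitudes when the set of regressor directions is fixed and finite.

The contributions are the following. 1) For any finite set of directions, the stored disturbance and the parameter error are bounded, without PE on any subspace, by the orders in Table 1. 2) These orders are attained for every irreducible set of directions, with the restriction shown in the table. Thus the system order enters the exponent of the dynamic range $r$. 3) For these sets and $n\ge2$, partial and complete forgetting are separated by a polynomial-to-polylogarithmic transition. To our knowledge, these are the first sharp worst-case bounds of this kind for DF.

**Table 1.** Worst-case gain as $r\to\infty$, for fixed irreducible directions and fixed $\mu$.

| | $0<\mu<1$ | $\mu=1$ |
|---|---|---|
| $M-\Omega\theta$ | $r^{(n-1)/2}$ | $(\log r)^{(n-1)/2}$ |
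| $\Omega^{-1}M-\theta$ | $r^{(n+1)/2}$ (proved sharp for $n\ge3$) | $r$ |

Section 2 formulates the problem, and Section 3 describes the estimator. Section 4 proves the upper bounds. Section 5 constructs matching regressor sequences, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

We write $|x|$ for the Euclidean norm, $\|x\|_A^2=x^TAx$, and $\Pi_S$ for the orthogonal projector onto $S$. Let $U\subset\mathbb R^n$ be a finite set of pairwise nonparallel unit vectors. Constants in $\lesssim$ and $O(\cdot)$ depend only on $U$ and on the quantities $\mu,\Lambda,\gamma$ below. An *interval* is a set of steps $\{k',\dots,k''-1\}$, and its *times* are $k',\dots,k''$.

**Definition 1.** The set $U$ is *irreducible* if it spans $\mathbb R^n$ and cannot be split into two nonempty mutually orthogonal subsets.

The next two lemmas adapt arguments of [10, 11].

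**Lemma 1.** Let $y_{k+1}-y_k\in\mathbb Ru_k$ on an interval $I$ whose directions $u_k\in U$ span $S$. At every time $j$ of $I$,
$$|\Pi_Sy_j|^2\lesssim\sum_{k\in I}\big[(u_k^Ty_k)^2+(u_k^Ty_{k+1})^2\big].$$

*Proof.* For any subspace $S'\ni u_k$,
$$|\Pi_{S'}y_{k+1}|^2-|\Pi_{S'}y_k|^2=(u_k^Ty_{k+1})^2-(u_k^Ty_k)^2.$$
Follow the span $S'$ of the directions used so far. It grows at most $n$ times, and $|\Pi_{S'+\mathbb Ru}y|^2\lesssim|\Pi_{S'}y|^2+(u^Ty)^2$ because $U$ is finite. This proves the bound at the final time. The identity with $S'=S$ gives it at all times. ∎

**Lemma 2.** Let $y_{k+1}=(I-u_ku_k^T)y_k$, where the $u_k\in U$ span a space $S$ of dimension at most $d$, and $|\Pi_Sy_0|\le1$. For $0<\delta\le1$, one can delete $O((\log(2/\delta))^{d-1})$ of the displacements $|u_k^Ty_k|$ so that the rest sum to at most $\delta$. In particular, their total is $O(1)$.

*Proof.* For $d=1$, only the first displacement can be nonzero. In general, cut the steps greedily into shortest blocks spanning $S$ and a remainder. By Lemma 1 and Pythagoras' theorem, $|\Pi_Sy|\le\rho^i$ after $i$ blocks, for a constant $\rho<1$.

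Each block without its last step, and the remainder, has a smaller span. By induction, the displacements in block $i$ total $O(\rho^i)$. Hence all but the first $O(\log(2/\delta))$ blocks contribute at most $\delta/2$ together. In each earlier block, delete the last step and use induction with tolerance $(1-\rho)\delta/2$. ∎

Let $\|y\|_*$ be $|y|$ plus the supremum of the total displacement over all such sequences starting at $y$. This norm is equivalent to $|y|$, and
$$\|y-\lambda uu^Ty\|_*\le\|y\|_*-\lambda|u^Ty|\qquad(u\in U,\ 0\le\lambda\le1).\tag{1}$$
The case $\lambda=1$ follows from the definition, and the others by convexity.

### 2.2 Problem Formulation

Consider the regression $y(k+1)=\theta^T\phi(k)+w(k)$. With the normalization $m(k)=\sqrt{\alpha+|\phi(k)|^2}$ of [4], put $\psi_k=\phi(k)/m(k)$ and $v_k=w(k)/m(k)$. Only these normalized signals enter the analysis. Fix $\mu\in(0,1]$ and $r\ge2$, and let $\varepsilon=1/r$ and $c_0=\varepsilon^2/\mu$.

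**Assumption 1.** $\psi_k=a_ku_k$, where $u_k\in U$ and $\varepsilon\le|a_k|\le1$.

**Assumption 2.** $|v_k|\le\bar v$.

**Assumption 3.** $c_0I\le\Omega_0\le\Lambda I$, where $\Lambda\ge1/\mu$.

**Remark 1.** Time zero is a time at which the rank condition holds. Any fixed $\Omega_0>0$ satisfies Assumption 3 for large $r$ and $\Lambda$. Assumption 1 covers, for example, a scalar signal bounded away from zero multiplied by basis functions with finitely many values. A direction may be absent for arbitrarily long periods, or forever.

## 3 Estimation with directional forgetting

### 3.1 Concurrent learning estimation

Put $\omega_k=u_k^T\Omega_ku_k$ and $F_k=I-\mu\Omega_ku_ku_k^T/\omega_k$. The algorithm of [4] is
$$\Omega_{k+1}=F_k\Omega_k+\psi_k\psi_k^T,\qquad M_{k+1}=F_kM_k+\psi_k(\psi_k^T\theta+v_k).$$
The stored disturbance $b_k=M_k-\Omega_k\theta$ therefore satisfies
$$b_{k+1}=F_kb_k+\psi_kv_k.\tag{2}$$
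Define $z_k=\Omega_k^{-1}b_k$ and $V_k=b_k^Tz_k$. The vector $z_k$ is the parameter error of DF least squares [3], which is the scalar-output case of [5]. The CL error obeys
$$\tilde\theta_{k+1}=\tilde\theta_k-\eta_k\big[(\Omega_k+\psi_k\psi_k^T)\tilde\theta_k-b_k-\psi_kv_k\big].\tag{3}$$
We keep the weight uniformly inside the interval used in [4]:
$$0<\underline\eta\le\eta_k\le\frac{\gamma}{2|\psi_k|^2+\lambda_{\max}(\Omega_k)},\qquad\gamma<2.\tag{4}$$

### 3.2 One-step properties

We omit $k$ and mark the next value by $+$. Let $\bar\Omega=F\Omega$ and $\Pi=I-uu^T$, and call $c=a^2/\mu$ the *level* of the step.

For $\mu=1$, the update is of BFGS type, and direct multiplication gives
$$\Omega_+^{-1}=\Pi\Omega^{-1}\Pi+uu^T/a^2,\qquad z_+=\Pi z+uv/a.\tag{5}$$
For general $\mu$, we have $\Omega_+=(1-\mu)\Omega+\mu(\Omega-\Omega uu^T\Omega/\omega+cuu^T)$. Put $\mathcal L_u(X)=(1-\mu)X+\mu\Pi X\Pi$. The inequality $\Omega-\Omega uu^T\Omega/\omega\le\Pi\Omega\Pi$, formula (5), and convexity of the matrix inverse give
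$$\Omega_+\le\mathcal L_u(\Omega)+\mu c\,uu^T,\qquad\Omega_+^{-1}\le\mathcal L_u(\Omega^{-1})+\mu c^{-1}uu^T.\tag{6}$$
Thus a real interval containing $c$ and the spectrum of $\Omega$ also contains the spectrum of $\Omega_+$. In particular, $c_0I\le\Omega_k\le\Lambda I$, as in [5].

For $\mu<1$, put $\kappa=\mu/(1-\mu)$. Then
$$\bar\Omega^{-1}=\Omega^{-1}+\frac{\kappa uu^T}{\omega},\qquad\|y\|_{\bar\Omega}^2=\min_\tau\Big\{\|y-\tau u\|_\Omega^2+\frac{\omega\tau^2}{\kappa}\Big\}.\tag{7}$$
If also $v=0$, the matrix inversion lemma yields
$$V-V_+=\frac{\mu(u^Tb)^2}{\omega}+\frac{(\psi^Tz)^2}{1+\psi^T\bar\Omega^{-1}\psi},\quad u^Tb_+=(1-\mu)u^Tb,\quad|u^Tz_+|\le|u^Tz|.\tag{8}$$

Finally, suppose that the directions stay in a subspace $S$. The $S$-block of $\Omega_k$ and the vector $\Pi_Sb_k$ then follow the same recursions on $S$. For fixed $y\perp S$, the vector $\Pi_S\Omega_ky$ solves (2) on $S$ with $v=0$.

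## 4 Stability analysis

The analysis has four parts: a) the gain is expressed through an adjoint sequence; b) intervals using one direction are estimated; c) intervals spanning a plane are estimated; and d) induction on the dimension gives the ultimate bounds.

### 4.1 The adjoint sequence

Fix $K$ and $x_K$ with $\|x_K\|_{\Omega_K}=1$. Define $x_k=F_k^Tx_{k+1}$, $p_k=\Omega_kx_k$, and $h_k=\psi_k^Tx_{k+1}$. Then
$$x_K^Tb_K=x_0^Tb_0+\sum_{k<K}h_kv_k,\qquad p_{k+1}-p_k=h_k\psi_k.\tag{9}$$
Assume $\mu<1$ until Section 4.3. Since $x_{k+1}-x_k=\kappa(u_k^Tp_k/\omega_k)u_k$,
$$d_k:=x_{k+1}^Tp_{k+1}-x_k^Tp_k=h_k^2+\kappa(u_k^Tp_k)^2/\omega_k.$$
Write $D(I)=\sum_Id_k$ and $H(I)=\sum_I|h_k|$. We have $D(I)\le1$, and our task is to bound $H(I)$. For $j\in\{k,k+1\}$, the formulas above give
$$(u_k^Tp_j)^2\lesssim(u_k^T\Omega_ju_k)\,d_k,\qquad(u_k^Tx_j)^2\lesssim r^2d_k.\tag{10}$$

On an interval with directions in $S$, let $A_k$ be the $S$-block of $\Omega_k$, and put
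$$E_k=x_k^T\Pi_Sp_k,\quad\beta_k=\Pi_Sp_k-A_k\Pi_Sx_k,\quad\zeta_k=A_k^{-1}\beta_k,\quad N_k=\beta_k^T\zeta_k.$$
The components of $x_k$ and $p_k$ orthogonal to $S$ are constant. Hence $E_{k+1}-E_k=d_k$, and $\beta_k$ solves (2) on $S$ with $v=0$. By (8), $\nu_k:=N_k-N_{k+1}\ge0$, and for $j\in\{k,k+1\}$,
$$(u_k^T\beta_j)^2\lesssim(u_k^T\Omega_ju_k)\,\nu_k,\qquad(u_k^T\zeta_j)^2\lesssim r^2\nu_k.\tag{11}$$
Write $\nu(I)=\sum_I\nu_k$. If $D(I)=0$, then $H(I)=0$ and the estimates for $I$ below are trivial.

**Lemma 3.** Let $W_i$ be disjoint subintervals of $I$.

(a) Let $Z$ be nondecreasing, with increase $\Delta$ on $I$ and $\Delta_i$ on $W_i$. If $R\ge1$ and $|Z|\le R\Delta_i$ at some time of each $W_i$, then $\sum\sqrt{\Delta_i}\lesssim\sqrt{R\Delta}$.

(b) Suppose that each $W_i$ has a time with $N\lesssim\nu(W_i)$ and a time with $|E|\lesssim D(W_i)+\nu(W_i)$. If $N'$ is the initial value of $N$ on $I$, then
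$$\sum\sqrt{D(W_i)}\lesssim\sqrt{D(I)\log(2+N'/D(I))}.$$

*Proof.* (a) The function $\operatorname{sgn}(Z)\sqrt{|Z|}$ increases by at least $\sqrt{\Delta_i/(8R)}$ on $W_i$, and by at most $\sqrt{2\Delta}$ on $I$.

(b) Across each $W_i$, the value of $N$ contracts by a fixed factor. After $O(\log(2+N'/D(I)))$ subintervals, $N\le D(I)$. Apply the Cauchy–Schwarz inequality to these subintervals, and (a) with $Z=E-N$ to the others. ∎

### 4.2 Intervals spanning a line or a plane

A *run* is an interval with constant direction.

**Lemma 4.** Let $J$ be a run with direction $u$. Denote the initial and final values of $u^T\Omega u$ and $x$ by $\omega',\omega''$ and $x',x''$. Put
$$\lambda=1-(1-\mu)^{|J|}\frac{\omega'}{\omega''}\in[0,1],\quad q=\sqrt{\frac{D(J)}{\omega'}}+\sqrt{\frac{D(J)}{\omega''}},\quad\ell=\lambda|u^Tx'|+q.$$
Then $x''=x'-\lambda uu^Tx'+O(q)u$, and
$$H(J)\lesssim D(J)^{1/2}+D(J)^{3/8}\ell^{1/4}\lesssim r^{1/4}\sqrt{D(J)}.$$

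*Proof.* Take $S=\mathbb Ru$, so that $u^Tx=(u^Tp-u^T\beta)/\omega$. Across $J$, the ratio $u^T\beta/\omega$ is multiplied by $1-\lambda$. At both ends, $u^Tp/\omega=O(q)$ by (10). This proves the formula for $x''$.

We claim that $H(J)^2\lesssim D(J)\log(2+\ell^2/D(J))$. If $\lambda\le1/2$, then $|J|\lesssim\log(2+1/\omega'')$, and Cauchy–Schwarz suffices. If $\lambda>1/2$, the initial value of $N$ is $O(D(J)+\ell^2)$. Moreover, $N_k\lesssim\nu_k$ and $|E_k|\lesssim d_k+\nu_k$, so Lemma 3(b) applies to single steps and proves the claim. Finally, $\log(2+t)\lesssim1+t^{1/4}$ and $\ell\lesssim r\sqrt{D(J)}$. ∎

**Lemma 5.** If the directions of $I$ span a space of dimension at most two, then $H(I)\lesssim\sqrt{rD(I)}$.

*Proof.* By Lemma 4, we may assume that the span $S$ is a plane. Replace $x,p$ by their projections onto $S$, and divide $I$ into maximal runs, numbered from zero.

*Step 1: switching times.* At the start of run $i\ge1$, let $u,u'$ be the two adjacent directions. Let $\hat d_i,\hat\nu_i$ be the sums of $d_k,\nu_k$ over the two adjacent steps. Define
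$$T_i=\operatorname{tr}A^{-1},\qquad\omega_i^-=\min(u^TAu,u'^TAu'),\qquad\chi_i=\frac1{\omega_i^-T_i}+\frac{T_i}{r^2}\gtrsim\frac1r.$$
By (10) and (11), at this time
$$|p|^2+r^{-2}|x|^2\lesssim\hat d_i,\qquad|\beta|^2+r^{-2}|\zeta|^2\lesssim\hat\nu_i.$$
Since $N=\|p-Ax\|^2_{A^{-1}}=\zeta^Tp-\beta^Tx$, it follows that
$$N\lesssim r^2\hat d_i,\qquad N\lesssim r\sqrt{\hat d_i\hat\nu_i}.\tag{12}$$

Suppose that $y\in S$ satisfies $|y|^2\lesssim r^2\delta$ and $(f^TAy)^2\lesssim(f^TAf)\delta$ for $f=u,u'$. We show that $\chi_i\|y\|_A^2\lesssim\delta$. In the metric $A$, the squared sine of the angle between $u$ and $u'$ is
$$\gtrsim\frac{\det A}{\omega_i^-\operatorname{tr}A}=\frac1{\omega_i^-T_i},$$
which handles the first term of $\chi_i$. For the second, let $\lambda_1\ge\lambda_2\ge c_0$ be the eigenvalues of $A$. Then $\|y\|_A^2\le|Ay|^2/\lambda_1+\lambda_2|y|^2\lesssim\lambda_2r^2\delta$, and $T_i\le2/\lambda_2$.

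Apply this to $y=\zeta$ and $y=x$. Since $E=x^TA(x+\zeta)$,
$$\chi_iN\lesssim\hat\nu_i,\qquad\chi_i|E|\lesssim\hat d_i+\hat\nu_i.\tag{13}$$

*Step 2: windows.* A *window* $W$ is a union of $j$ consecutive runs whose internal switching times satisfy $\sum\chi_i\le1/2$. Thus $j\lesssim r$. We prove
$$H(W)\lesssim(jr)^{1/4}\sqrt{D(W)}.\tag{14}$$
For this step, renumber the runs of $W$ from zero. Its first and last runs satisfy the bound by Lemma 4.

During a run with direction $u$, let $f\in S$ be a unit vector orthogonal to $u$. Then
$$\operatorname{tr}A^{-1}=1/\omega+\big(1+(u^TAf/\omega)^2\big)f^TA^{-1}f.$$
Both factors in the last term are nonincreasing, by the update formula and (7). Therefore $T_{i+1}\le T_i+\chi_{i+1}T_{i+1}$, and $T_i\le2T_l$ for internal switching times $l\le i$. Since $\sum T_l\le r^2/2$, we obtain $T_i\le r^2/i$.

Let $D_i,q_i,\ell_i$ be the quantities of Lemma 4 for an interior run $i$. Then
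$$q_i\le r\sqrt{D_i/i}\,\big(\sqrt{\chi_i}+\sqrt{\chi_{i+1}}\big).$$
For $1\le l\le j-2$, some switching time $i\in[l/2,l]$ has $\hat d_i\lesssim D(W)/l$, and there $|x|\lesssim r\sqrt{D(W)/l}$. By (1) and Lemma 4, run $i$ changes $\|x\|_*$ by at most $-\ell_i+O(q_i)$. Summing over interior runs from that switching time gives
$$\sum_{l\le i<2l}\ell_i\lesssim r\sqrt{D(W)/l}.$$
Hölder's inequality now yields $\sum_{l\le i<2l}D_i^{3/8}\ell_i^{1/4}\lesssim(lr)^{1/4}\sqrt{D(W)}$. Sum over powers of two and use $\sum\sqrt{D_i}\le\sqrt{jD(W)}$ to obtain (14).

*Step 3: combining windows.* Let $I'\subset I$ consist of at most $m$ consecutive runs, with initial value $N'$ of $N$. Divide it greedily into maximal windows. The union of two consecutive windows has $\sum\chi_i>1/2$, so by (13) it satisfies the hypotheses of Lemma 3(b). Pair the windows, leaving at most one over. With $D=D(I)$, this gives
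$$H(I')\lesssim\big(r\min(m,r)\big)^{1/4}\sqrt{D\log(2+N'/D)}.\tag{15}$$

*Step 4: removing the logarithm.* Let $n_m$ be the value of $N$ at the start of run $m$ of $I$. Summing (12) over $m<i\le2m$ gives $mn_{2m}\lesssim r\sqrt{n_mD}$. Thus $Y_m=m^2n_m/(r^2D)$ satisfies $Y_1\lesssim1$ and $Y_{2m}\lesssim\sqrt{Y_m}$. Hence $n_m\lesssim(r/m)^2D$ when $m$ is a power of two.

Apply Lemma 4 to run zero. Apply (15) to the runs $m,\dots,2m-1$ for each power of two $m<r$, and once more to all remaining runs. Then
$$H(I)\lesssim\sqrt D\Big(\sqrt r+\sum_{m=2^i<r}(mr)^{1/4}\sqrt{\log(2r/m)}\Big)\lesssim\sqrt{rD}.\qquad∎$$

### 4.3 Proof of the ultimate bounds

Put $\Gamma=r^{(n-1)/2}$ if $\mu<1$, and $\Gamma=(\log r)^{(n-1)/2}$ if $\mu=1$.

**Theorem 1.** Under Assumptions 1–3, for every $k$,
$$\sqrt{V_k}\le\sqrt{V_0}+O(\Gamma\bar v),\qquad|b_k|\le\sqrt{\Lambda V_k},\qquad|z_k|\le r\sqrt{V_k}.$$
If $\mu=1$, then also $|z_k|\le|z_0|+O(r\bar v)$.

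*Proof.* The second and third inequalities follow from the eigenvalue bounds. For the first, by (9) and $\|x_0\|_{\Omega_0}\le1$, it suffices to show $\sum|h_k|\lesssim\Gamma$.

Let $\mu<1$. For $n=1$, we have $N=0$, and Lemma 3(b) applies to single steps. For $d\ge2$, we prove
$$H(I)\lesssim r^{(d-1)/2}\sqrt{D(I)}$$
whenever the directions of $I$ span a space $S$ of dimension at most $d$. Lemma 5 is the case $d=2$.

For $d\ge3$, cut $I$ greedily into shortest blocks $W_i$ spanning $S$ and a remainder of smaller span. Removing the last step of a block reduces its span, so $H(W_i)\lesssim r^{(d-2)/2}\sqrt{D(W_i)}$. The same bound holds for the remainder. Lemma 1 and (10), applied to $x$ and $p$, give $|E|\lesssim rD(W_i)$ on $W_i$. By Lemma 3(a), $\sum\sqrt{D(W_i)}\lesssim\sqrt{rD(I)}$, which completes the induction.

Let $\mu=1$. Then $p_k=(I-u_ku_k^T)p_{k+1}$ and $x_{k+1}^Tp_{k+1}-x_k^Tp_k=h_k^2$. Hence $\sum h_k^2\le1$ and $|h_k|\le r|u_k^Tp_{k+1}|$. Apply Lemma 2 to $p/\sqrt\Lambda$ in reverse time, with $\delta=1/r$. The deleted steps contribute $O(\Gamma)$ by Cauchy–Schwarz, and the others contribute $O(1)$.

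Finally, by (5), the coefficients of $v_j/a_j$ in $y^Tz_k$ are signed displacements of a reversed projection sequence starting at $y$. Lemma 2 gives the last assertion. ∎

**Theorem 2.** Under Assumptions 1–3 and (4), the CL error is bounded, and
$$\limsup_{k\to\infty}|\tilde\theta_k|\lesssim r\big(\sqrt{V_0}+\Gamma\bar v\big).$$

*Proof.* Put $G=\Omega+\psi\psi^T$ and $g=b+\psi v$. Then $\eta G\le\gamma I$ and $\|g\|^2_{G^{-1}}\le V+v^2$. From (3) and Young's inequality,
$$\begin{aligned}|\tilde\theta_+|^2&\le|\tilde\theta|^2-2\eta\,\tilde\theta^T(G\tilde\theta-g)+\eta\gamma\|G\tilde\theta-g\|_{G^{-1}}^2\\&\le|\tilde\theta|^2-\eta(1-\gamma/2)\|\tilde\theta\|_G^2+O\big(\eta(V+v^2)\big).\end{aligned}$$
Now use $G\ge r^{-2}I$, $\eta\ge\underline\eta$, and Theorem 1. ∎

## 5 Worst-case regressors

**Theorem 3.** Let $U$ be irreducible, $\bar v=1$, and $r$ sufficiently large. From any initial state satisfying Assumption 3, there are sequences satisfying Assumptions 1 and 2 with the following properties.

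(A) If $\mu<1$, then $\limsup|b_k|\gtrsim r^{(n-1)/2}$.

(B) If $\mu<1$ and $n\ge3$, then $\limsup|z_k|\gtrsim r^{(n+1)/2}$. Under (4), the same holds for $\tilde\theta_k$.

(C) If $\mu=1$, then $\limsup|b_k|\gtrsim(\log r)^{(n-1)/2}$ and $\limsup|z_k|\ge r$.

For $\mu<1$, the construction keeps one eigenvalue of $\Omega$ near $1/r$. That mode survives about $r$ forgetting steps, so it can collect disturbance from the other coordinates about $r$ times. The small eigenvalue is then moved up or down while a fixed fraction of $V$ is retained.

### 5.1 Elementary operations

A state $(\Omega,b)$ is *reachable* from another if it is a limit of states produced by finite admissible sequences. This relation is transitive by continuity. Steps have zero disturbance unless stated otherwise.

Let $S$ be spanned by elements of $U$. A *sweep* of $S$ at level $c\in[c_0,1]$ cycles through a fixed basis of $S$ taken from $U$, at level $c$, and passes to the limit. A *floor sweep* has $c=c_0$.

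**Lemma 6.** Write $\Omega=\begin{pmatrix}A&B\\B^T&C\end{pmatrix}$ and $b=(b_S,b_\perp)$ on $S\oplus S^\perp$. A sweep ends at
$$\Omega=cI_S\oplus(C-B^TQB),\qquad b=(0,\ b_\perp-B^TQb_S),$$
where $Q=Q_c(A)$ is symmetric and continuous in $A$. If $\mu<1$, then $A^{-1}-Q>0$. After $k$ steps, $A_k\le(c+O(\rho^k)\lambda_{\max}(A))I$ for a constant $\rho<1$.

*Proof.* The map $\mathcal L_u$ preserves order. In the Frobenius inner product, it is a relaxed orthogonal projection onto $\{X=X^T:Xu=0\}$. Its product over a basis is therefore a strict contraction. By (6), the bound on $A_k$ holds, and $A_k\to cI$ locally uniformly in $A$.

The transition matrices $\Phi_k$ of (2) on $S$ then decay geometrically, also locally uniformly, since their factors approach $I-\mu u_ku_k^T$. Summing the block updates gives the stated limit with
$$Q=\mu\sum_k\Phi_k^Tu_ku_k^T\Phi_k/\omega_k.$$
The quantity $b_S^T(A^{-1}-Q)b_S$ is the sum over the sweep of the second term of $V-V_+$ in (8). If this sum vanishes, $A_k^{-1}\Phi_kb_S$ is constant. Its limit is zero, so $b_S=0$. ∎

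In particular, $(cI,0)$ is reachable from every state.

Irreducibility allows us to choose a basis $f_1,\dots,f_n$ in $U$ in which each $f_j$, $j\ge2$, is nonorthogonal to an earlier vector. Put $S_d=\operatorname{span}(f_1,\dots,f_d)$.

**Lemma 7.** For fixed nonzero $g\in S_d$, there are finitely many products $R$ of the matrices $I-\mu f_if_i^T$, $i\le d$, such that $\max_R|g^TRy|\gtrsim|y|$ on $S_d$. The constant may depend on $g$.

*Proof.* The span of all $R^Tg$, including $g$, is invariant under each $f_if_i^T$. It contains one $f_i$, and hence all of them. ∎

For $n\ge2$, put $S=S_{n-1}$, let $e$ be its unit normal, and write $u=f_n=s+te$, where $0\ne s\in S$ and $t\ne0$. Let $[\sigma,\zeta]$ denote the state $\Omega=I_S\oplus\sigma$, $z=\zeta e$. For this state, $V=\sigma\zeta^2$.

**Lemma 8.** Let $\mu<1$. There is a constant $\delta_0>0$ with the following property for large $r$. From $[\sigma,\zeta]$ with $\varepsilon/2\le\sigma\le2\varepsilon$, one can reach a state $[\sigma',\zeta']$ with $\sigma'\zeta'^2\ge\sigma\zeta^2/2$ and, as desired,

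(a) $\delta_0\le\sigma'\le1$, or

(b) $\sigma'\le\varepsilon^2/\delta_0$, provided $n\ge3$.

*Proof.* We use two test-path inequalities from the standard least-squares interpretation of Kalman filtering. For $\xi_+=\xi+\tau u_k$ and $\pi_+=\pi+h\psi$,
$$\|\xi_+-z_+\|^2_{\Omega_+}\le\|\xi-z\|^2_\Omega+\omega\tau^2/\kappa+(\psi^T\xi_+)^2,\tag{16}$$
$$\|\pi_+\|^2_{\Omega_+^{-1}}\le\|\pi\|^2_{\Omega^{-1}}+\kappa(u_k^T\pi)^2/\omega+h^2.\tag{17}$$
The first follows from (7), since $z_+$ minimizes $\|y-z\|^2_{\bar\Omega}+(\psi^Ty)^2$. The second follows from (7) and Cauchy–Schwarz. We call the added terms the *costs* of the primal path $\xi$ and the dual path $\pi$. A stationary path orthogonal to the current direction costs nothing.

The construction proceeds in rounds. At the start of a round, put
$$\delta=\max(\sigma,\varepsilon^2/\sigma),\qquad L=\min(1,\sigma^2/\varepsilon^2),\qquad\vartheta=\varepsilon^2\log(2L/c_0),$$
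and suppose $\delta\le\delta_0$, with $\delta_0$ small. Then $L\ge c_0$, $\sigma/L=\delta$, and $\vartheta/\sigma\lesssim\sqrt\delta$. First sweep $S$ at level $L$. The paths start after this sweep, and $\Omega\le LI$ along them.

During a floor sweep, a bounded primal path can be projected orthogonally to the swept space at cost $O(\vartheta)$. Indeed, by Lemma 6 it can wait $O(\log(2L/c_0))$ steps until $\omega\le2c_0$, and then move in one cycle.

*Round for (a).* Perform a floor sweep of $\mathbb Ru$, one step along $u$ at level $L$, and a floor sweep of $S$. Take the primal path $e\to e-tu\to|s|^2e$. The dual path starts at $e-tu$ and moves to $e$ in the middle step, at cost $O(1/L)$. Put $m=|s|^2<1$.

*Round for (b).* Since $n\ge3$, there is $f\in\{f_1,\dots,f_{n-1}\}$ with $\varrho=f^Ts\ne0$ and $s'=s-\varrho f\ne0$. Otherwise, one of these vectors would be orthogonal to all the others. Perform:

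1. a floor sweep of $\mathbb Rf$, and one more step along $f$ at level $c_0$;
2. one step along $u$ at level $L$;
3. a floor sweep of $\mathbb Ru$, and one more step along $u$ at level $c_0$;
4. one step along $f$ at level $L$;
5. a floor sweep of $S$.

In stage 2, $\omega\ge L|s'|^2$. To bound $\omega$ in stage 4, take the dual path that starts at $s'$ and moves in stage 2 to $\pi=s'-|s'|^2u\perp u$. Before stage 4, (17) gives $\|\pi\|^2_{\Omega^{-1}}\lesssim1/L$. Since $f^T\pi=-\varrho|s'|^2\ne0$, Cauchy–Schwarz gives $f^T\Omega f\gtrsim L$.

Now put
$$y_1=e-\frac t\varrho f\ \perp u,\qquad y_2=y_1+\frac t{\varrho^2}u\ \perp f,\qquad m=e^Ty_2=1+\frac{t^2}{\varrho^2}>1.$$
The primal path $e\to y_1\to y_2\to me$ moves in the last steps of stages 1 and 3, and in stage 5. The dual path $y_2\to y_1\to e$ moves in stages 2 and 4.

*Effect of a round.* In either case, a primal path from $e$ to $me$ costs $O(\vartheta)$. A dual path from a bounded vector with $e$-component $m$ to $e$ costs $O(1/L)$. A final sweep of $S$ at level $1$ costs nothing and gives a state $[\sigma',\zeta']$.

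Apply (16) to the zero solution, apply (17), and apply (16) to the actual solution with the path multiplied by $\zeta$. We obtain
$$m^2\sigma'\le\sigma+O(\vartheta),\qquad\frac1{\sigma'}\le\frac{m^2}\sigma+O(1/L),\qquad\sigma'(\zeta'-m\zeta)^2\lesssim\vartheta\zeta^2.$$
Consequently,
$$\sigma'=m^{-2}\sigma\big(1+O(\delta^{1/2})\big),\qquad\sigma'\zeta'^2=\sigma\zeta^2\big(1+O(\delta^{1/4})\big).$$
Repeat the chosen round until $\delta>\delta_0$. Since $\sigma$ changes geometrically, $\sum\delta^{1/4}\lesssim\delta_0^{1/4}$ over the rounds performed. For small $\delta_0$, at least half of $V$ is retained. ∎

### 5.2 Proof of Theorem 3

Any state reachable from $(I,0)$ can be approached repeatedly along one sequence, by inserting long finite sweeps of $\mathbb R^n$. For $b$ and $z$, it therefore suffices to construct reachable states.

**Case (A).** We prove the following by induction on $n$. For each $\tau>0$, there is $c_\tau>0$ such that, for large $r$, some state with
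$$\|\Omega-I\|\le\tau,\qquad|b|\ge c_\tau r^{(n-1)/2}\tag{18}$$
is reachable from $(I,0)$. For $n=1$, one step at level $1$ with $v=1$ suffices.

Let $n\ge2$. Consider $\Omega=A\oplus\sigma$ and $b=(b_S,b_e)$, with $A$ near $I$ and $\sigma\in[\varepsilon/2,2\varepsilon]$. One step along $u$ with amplitude $\varepsilon$ gives, with $\omega=s^TAs+\sigma t^2$,
$$A_+=A-\frac{\mu Ass^TA}\omega+O(\varepsilon^2),\quad B_+=-\frac{\mu\sigma t}\omega As+O(\varepsilon^2),\quad C_+=\sigma+O(\varepsilon^2),$$
$$b_+=(b_S,b_e)-\frac\mu\omega(s^Tb_S+tb_e)\,(As,\sigma t).$$
Follow this step by a sweep of $S$ at level $1$. By Lemma 6, this *transfer* ends at $(I_S\oplus\sigma',(0,b_e'))$, where
$$\sigma'=\sigma+O(\varepsilon^2),\qquad b_e'=(1+O(\varepsilon))b_e+\sigma g^Tb_S.\tag{19}$$
As $A\to I$ and $\varepsilon\to0$, the vector $g$ tends, uniformly in $\sigma$, to
$$g_0=-\frac{\mu t}{|s|^2}A_*\big(A_*^{-1}-Q_1(A_*)\big)s,\qquad A_*=I-\frac{\mu ss^T}{|s|^2}.$$
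The strict inequality in Lemma 6 shows that $g_0\ne0$.

Two sweeps reach $[\varepsilon,0]$. From there, repeat the following cycle.

1. Apply the induction hypothesis inside $S$, with a small fixed tolerance. This leaves $\sigma$ and $b_e$ unchanged.
2. Apply at level $1$ the steps of a product given by Lemma 7 for $g_0$. By continuity, one of these products gives $|g^Tb_S|\gtrsim r^{(n-2)/2}$. Reverse the disturbance in stage 1, if necessary, to make $g^Tb_S$ positive.
3. Perform the transfer.

For a small constant $c>0$, (19) keeps $\sigma$ in $[\varepsilon/2,2\varepsilon]$ for $\lfloor cr\rfloor$ cycles. Each cycle adds at least a constant times $\varepsilon r^{(n-2)/2}$ to $b_e$, and the factors $1+O(\varepsilon)$ have a product bounded below. Thus
$$b_e\gtrsim r^{(n-2)/2},\qquad V=b_e^2/\sigma\gtrsim r^{n-1}.\tag{20}$$

Lemma 8(a) now gives $|b|\gtrsim r^{(n-1)/2}$ with $\delta_0I\le\Omega\le I$. By (6), a number of cyclic steps at level $1$, independent of $r$, brings $\Omega$ within $\tau$ of $I$. Each step reduces $|b|$ by at most a fixed factor, because $F^{-1}=I+\kappa\Omega u_ku_k^T/\omega$ is bounded. This proves (18).

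**Case (B).** Apply Lemma 8(b) to the state in (20). The result $[\sigma,\zeta]$ has $\zeta^2=V/\sigma\gtrsim r^{n+1}$.

This state is fixed by steps along $f_1$ at level $1$. During such steps, (3) multiplies $e^T\tilde\theta-\zeta$ by $1-\eta_k\sigma$. Revisit the state with holding times tending to infinity and approximation errors tending to zero sufficiently fast. Since $\tilde\theta$ is bounded by Theorem 2, we get $\limsup|\tilde\theta_k|\ge|\zeta|$.

**Case (C).** By (5), one step with $a=\varepsilon$ and $v=1$ gives $|z|\ge r$.

For $b$, we first need an auxiliary fact. For small $\delta$, every unit vector starts a projection sequence with $\gtrsim(\log(1/\delta))^{n-1}$ displacements exceeding $\delta$. This is clear for $n=1$.

For $n\ge2$, Lemma 7 and cyclic projections within $S$ bring the vector arbitrarily close to $\lambda e$, with $|\lambda|\gtrsim1$. Projection along $u$ gives $\lambda(|s|^2e-ts)$. Apply the induction hypothesis to $s/|s|$ with threshold $\sqrt\delta$, and then cycle within $S$ to approach $\lambda|s|^2e$. This can be repeated $\gtrsim\log(1/\delta)$ times while $|\lambda t||s|\ge\sqrt\delta$. The finitely many strict inequalities persist for sufficiently long finite cycles, which proves the fact.

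Take $\delta=\varepsilon$, and use these directions in reverse order, starting from $(I,0)$. Put $\Pi_k=I-u_ku_k^T$, $\Phi=\Pi_{K-1}\cdots\Pi_0$, and $g_k=\Pi_{K-1}\cdots\Pi_{k+1}u_k$. There is a set $J$ of indices with $|J|\gtrsim(\log r)^{n-1}$ and $|g_k|>\varepsilon$ on $J$.

Choose $a_k=\min(1,\sqrt{|J|}\,|g_k|)$ on $J$, and $a_k=1$ elsewhere. Since $\Phi\Phi^T+\sum g_kg_k^T=I$, formula (5) gives
$$\Omega_K^{-1}=\Phi\Phi^T+\sum\frac{g_kg_k^T}{a_k^2}\le2I,\qquad z_K=\sum\frac{g_kv_k}{a_k}.$$
Moreover, $\sum_J|g_k|/a_k\ge\sqrt{|J|}$. Choosing $v_k=\pm1$ according to the signs of a suitable coordinate gives $|b_K|\ge|z_K|/2\ge\sqrt{|J|}/(2n)$. ∎

**Remark 2.** In (A) and (B), $|\psi_k|^2\le\mu<1$, so the original signals $\phi(k)$ and $w(k)$ are bounded independently of $r$. Hence, for $n\ge2$, a regressor-independent bound as in [4, Theorem 1] cannot hold for the identification algorithm.

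**Remark 3.** Neither part of Assumption 1 can be removed. Without the amplitude floor, concatenating the constructions makes $b_k$ unbounded for every irreducible $U$ with $n\ge2$.

With an infinite spanning set of directions, take steps at level $1$ from $(I,0)$. Then $\Omega=I$ throughout. Alternating $u,u'$ with disturbances $+1,-1$ leads to $|b|\ge2/(\sqrt\mu\,|u-u'|)$, which can be arbitrarily large. This is the familiar drift of gradient estimators [8].

**Remark 4.** No estimator can guarantee a parameter error below $r\bar v$. If all amplitudes equal $\varepsilon$, the parameters $\theta\pm r\bar v\,y$, with $|y|=1$, can produce identical data.

The order $r$ is attained by $\Omega^{-1}M$ when $\mu=1$. It is also attained for every $\mu$ if each sample is first divided by $|\psi_k|$: Theorems 1 and 2 then apply with a fixed dynamic range and disturbance bound $r\bar v$. The additional factor $r^{(n-1)/2}$ therefore comes from partial forgetting of unequally weighted data.

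## 6 Conclusion

For regressors on finitely many lines with an amplitude floor, DF has a finite disturbance gain without PE. For irreducible directions, the gain of the stored disturbance has exact order $r^{(n-1)/2}$ under partial forgetting and $(\log r)^{(n-1)/2}$ under complete forgetting. For $\mu<1$ and $n\ge3$, the parameter error has exact order $r^{(n+1)/2}$.

For $\mu<1$ and $n=2$, (20) and Theorem 1 place the least-squares error between the orders $r$ and $r^{3/2}$, and its exact order remains open. The upper bounds hold along any trajectory satisfying the assumptions, including a closed-loop one. We have not shown that the worst-case sequences occur under a particular controller.
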